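# Limits of Weighted Collaboration in Fair Multi-Task Federated Learning for VR Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge caches for virtual reality (VR) video must be learned from few requests, so base stations (BSs) borrow data from one another. The decentralized multi-task fair federated learning (DMTFL) method of Tharakan and Fischione does so through weights chosen from a discrepancy bound. This paper determines how far that bound, and weighting itself, can be improved. Consider $B$ BSs, $F$ tiles and caches of size $C$. On a hypercube network whose neighbors have discrepancy at most $\lambda$, the optimal average regret has order $\lambda\log B$ for nonnegative weights, $\lambda\log\min\{F,B\}$ for signed weights, and $\lambda\log(F/C)$ for unrestricted learners. When $C\ge B^2$, a single instance forces regret of order $\lambda\log B$ at every BS for all real weights, even weights chosen after seeing the data and the true distributions. A converse shows that no network permits a larger gap. If each fairness mixture involves at most $k$ BSs and $C\ge k^2$, the worst-case price of weighting is $\Theta(1+\log k/\log(F/C))$.

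## I. Introduction

Wireless VR relies on caching the tiles of a $360^\circ$ video close to its viewers. A single BS sees few requests, and viewers at different BSs have different fields of view (FOVs). Each BS must therefore decide how to use the data of the others. In DMTFL [1], every BS minimizes a weighted sum of empirical losses. The weights are tuned through a probably approximately correct (PAC) bound that charges for discrepancies between BSs, and fairness is imposed through the worst mixture of BSs, as in [2]. The later work [3] adds communication constraints and PAC-Bayes upper bounds.

Bounds that trade discrepancy against sample size go back to [4], [5], and their form is known to be optimal for one target. For instance, the work in [6] matches weighted gradient averaging with a lower bound for a fixed agent. Similarly, [7] finds the minimax rate for one target with known source biases. The hard instances change with the target, so they do not show whether many BSs can be hard at once. In regression, linear smoothers are suboptimal in squared error over total variation classes [8], [9]. Those results concern fixed linear estimates, whereas a cache needs only a ranking of tiles and DMTFL learns its weights from data.

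We know of no earlier work that determines the loss caused by weighting under a mixture objective. Our main result (Theorem 3) is a network on which nonnegative weights, signed weights and unrestricted learners have three different optimal rates. For large caches, its lower bound covers every way of learning the weights. We also give the algorithms that attain the two faster rates (Theorem 2), and a converse showing that the example is extremal (Theorem 1).

The main tool is a sampling lemma for signed measures. It extends the principle of Nisan and Zuckerman [10] and Vadhan [11] that sampling coordinates preserves entropy rate. The converse uses the random partitions of [12], with the padding argument of [13]. Our nonlinear algorithm combines minimum distance estimation [14], rounding of spectral projections [15], and a concentration argument in the style of [16]. Our linear filter is inspired by Naor's logarithmic bound on the spread of expanders in normed spaces [17].

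## II. System Model and Problem Formulation

There are $B$ BSs and $F$ tiles. Each BS stores $C$ tiles, where $1\le C\le F/2$. We write $L=\ln(F/C)$. The caching strategies form the set
$$\Phi=\Big\{\phi\in[0,1]^F:\sum_f\phi_f\le C\Big\}.$$
A request is a subset of tiles, written $y\in\{0,1\}^F$. BS $b$ observes $m_b\ge1$ requests from a distribution $\mathcal D_b$, and all requests are independent. Let $p_b$ be the mean of $\mathcal D_b$ and $\bar y_b$ the sample mean.

As in [1], the loss is linear in the strategy. We base it on cache hits, the metric of the experiments in [1]:
$$\mathcal L_b(\phi)=1-\frac{\langle\phi,p_b\rangle}{C},\qquad \mathrm{Reg}_b(\phi)=\mathcal L_b(\phi)-\min_{\phi'\in\Phi}\mathcal L_b(\phi').$$
The discrepancy $\sup_\phi|\mathcal L_b(\phi)-\mathcal L_i(\phi)|$ equals $\|p_b-p_i\|_\Phi$, where
$$\|x\|_\Phi=\max_{\phi\in\Phi}|\langle\phi,x\rangle|/C.$$

A *network* consists of the sample sizes and a pseudometric $v$ on the BSs. An *instance* is a choice of distributions with $\|p_b-p_i\|_\Phi\le v_{b,i}$ for all $b,i$. A learner knows the network, sees all samples and outputs caches $\hat\phi_1,\dots,\hat\phi_B$. For a nonempty fairness set $\Lambda$ in the simplex $\Delta_B$, the minimax risk is
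$$\mathsf M=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \sup_{w\in\Lambda}\ \sum_b w_b\,\mathbb E\,\mathrm{Reg}_b(\hat\phi_b).\tag{1}$$
Lower bounds on (1) apply to every decentralized protocol.

## III. Weighted and Level-Set Caching

Three definitions are needed for our results.

**Definition 1 (Weighted learners).** A nonzero vector $\alpha\in\mathbb R^B$ gives tile $f$ the score $s_f=\sum_i\alpha_i\bar y_{i,f}$. A cache $\phi$ *follows* $\alpha$ if $s_f>s_{f'}$ implies $\phi_f\ge\phi_{f'}$. Restrict (1) to learners for which each $\hat\phi_b$ follows some $\alpha_b$. We denote the resulting risk by

- $\mathsf M_+$ if the $\alpha_b\in\Delta_B$ are fixed before sampling;
- $\mathsf M_\pm$ if the $\alpha_b$ are fixed before sampling and have arbitrary signs;
- $\mathsf M_{\rm ad}$ if the $\alpha_b$ have arbitrary signs and may depend on the data.

Thus $\mathsf M\le\mathsf M_{\rm ad}\le\mathsf M_\pm\le\mathsf M_+$. Every minimizer of an $\alpha$-weighted empirical loss plus a permutation-invariant penalty follows $\alpha$, since otherwise swapping two entries would improve it. This includes the DMTFL objective with its penalty $\|\phi_b\|_2$.

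**Definition 2 (Optimized discrepancy bound).** Let $\mathsf U(v)=\sup_{w\in\Lambda}\sum_bw_br_b(v)$, where
$$r_b(v)=\min\Bigg\{1,\ \min_{\alpha\in\Delta_B}\bigg[\sum_i\alpha_iv_{b,i}+\sqrt{L\sum_i\frac{\alpha_i^2}{m_i}}\bigg]\Bigg\}.$$

This is the expected-regret form of the trade-off in [1, Theorem 1]. It keeps the discrepancy and complexity terms, optimizes them for each BS, and omits the covering and confidence terms.

**Definition 3 (Local packing number).** Let $\kappa$ be the largest number of BSs in the support of one $w\in\Lambda$ that, for some $r>0$, lie in a closed ball of radius $r$ and are pairwise more than $r/6$ apart.

### A. Theoretical Guarantees & Proposed Algorithm

We first limit the improvement that any learner can achieve.

**Theorem 1 (Converse).** *Let $D=\max\{1,\lceil4\ln\kappa/L\rceil\}$. For every network and fairness set,*
$$10^{-4}\,\mathsf U(v/D)\le\mathsf M\le\mathsf M_+\le2\,\mathsf U(v).$$

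*Proof:* See Appendix A.

**Remark 1.** Up to constants, only the discrepancy term can be improved, and by at most the factor $D$. If $v$ is a planar Euclidean distance, then $\kappa=O(1)$ and the bound is optimal. The same holds for $\Lambda=\Delta_B$, which can be replaced by its vertices.

We next improve the discrepancy term. Suppose that all $m_b=m$, that the BSs form a regular undirected graph, and that adjacent BSs have discrepancy at most $\lambda\in(0,1/2]$. Let $A$ be the random walk matrix and fix $\gamma\in(0,1]$. Let $V$ be the span of the eigenvectors of $I-A$ with eigenvalue below $\gamma$. Write $R=\dim V$, let $P$ be the orthogonal projection onto $V$, and put $q=\lceil\log_2(1/\lambda)\rceil$.

The *signed filter* uses the rows of
$$W=P\exp\big(-\gamma^{-1}\ln F\,(I-A)\big)$$
as weights, and each BS maximizes $\langle\phi,s\rangle$ over $\Phi$. Algorithm 1 instead tests the demands against sets that approximate their level sets.

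**Algorithm 1: Level-set caching**

1. Let $\mathcal S$ be the family of sets $\{b:g(b)>0\}$ with $g\in V$.
2. For each choice of $A_j^+,A_j^-\in\mathcal S$, $0\le j<q$, define a test $\psi$. At BS $b$, find the largest $j$ with $b\in A_j^+\cup A_j^-$. Set $\psi(b)=1$ if $b\in A_j^+$, and $\psi(b)=-1$ otherwise. If there is no such $j$, set $\psi(b)=0$. Let $\Psi$ be the set of tests.
3. Among all $\hat p\in[0,1]^{B\times F}$ with $\|\hat p_b-\hat p_i\|_\Phi\le\lambda$ on every edge, minimize
$$\sum_f\max_{\psi\in\Psi}\Big|\frac1B\sum_b\psi(b)(\hat p_{b,f}-\bar y_{b,f})\Big|.$$
4. At BS $b$, cache the $C$ tiles with the largest $\hat p_{b,f}$.

**Theorem 2 (Achievability).** *The expected regret of the signed filter, averaged uniformly over the BSs, is at most*
$$\frac{2\lambda(1+\ln F)}{\gamma}+\sqrt{\frac{FR}{CBm}}.\tag{2}$$
*For Algorithm 1, it is at most*
$$\frac{100\lambda(L+2)}{\gamma}+\frac{5F}{C}\sqrt{\frac{qR\ln(B+1)}{Bm}}.\tag{3}$$

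*Proof:* See Appendix B.

## IV. Results on a Hypercube Network

We compare the learners analytically. Let the BSs be the $B=2^n$ points of $\{0,1\}^n$, with Hamming distance $d_H$. Let $\Lambda$ contain only the uniform mixture. Fix $\zeta\in(0,1/2)$ and set
$$m_b=m\in[1,B],\qquad \lambda=B^{-\zeta}/\sqrt m,\qquad v_{b,i}=\lambda\,d_H(b,i).$$
At $\zeta=0$, the discrepancy of a link would equal the sampling error of one BS. At $\zeta=1/2$, it would equal that of the whole network. We cover every exponent in between.

**Theorem 3 (Three optimal rates).** *Let $n\ge n_0(\zeta)$, $C\ge n^3$ and $2\le F/C\le B^{(1-2\zeta)/4}$. With constants depending only on $\zeta$,*
$$\mathsf U(v)\asymp\mathsf M_+\asymp\lambda\ln B,\qquad \mathsf M_\pm\asymp\lambda\ln\min\{F,B\},\qquad \mathsf M\asymp\lambda\ln\frac FC.$$
*If $C\ge B^2$, there is also one instance on which the following holds with probability at least $1-B^{-2}$. Every cache that follows any nonzero $\alpha\in\mathbb R^B$ has regret at least $c(\zeta)\lambda\ln B$ at every BS, where $c(\zeta)>0$. In particular, $\mathsf M_{\rm ad}\asymp\lambda\ln B$.*

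*Proof:* See Appendix C.

For example, if $F=2C$ and $\ln F\asymp\sqrt{\ln B}$, the three rates are $\lambda\ln B$, $\lambda\sqrt{\ln B}$ and $\lambda$. If $C\le F^{0.9}$, the signed filter is minimax optimal and runs in polynomial time. If $C\ge B^2$, even exact knowledge of the discrepancies and distributions cannot produce weights that improve the order of the bound.

**Corollary 1.** *Take suprema over all networks and fairness sets in which each mixture has at most $k$ nonzero entries. If $C\ge(\log_2k)^3$, then*
$$\sup\frac{\mathsf U(v)}{\mathsf M}\asymp1+\frac{\ln k}{\ln(F/C)}$$
*with absolute constants. If $C\ge k^2$, the same holds for $\sup\mathsf M_{\rm ad}/\mathsf M$.*

*Proof:* Theorem 1 gives the upper bounds, since $\kappa\le k$ and $\mathsf U(v)\le D\,\mathsf U(v/D)$. For the lower bounds, use Theorem 3 with $\zeta=1/4$, $m=1$ and $n=\lfloor\log_2k\rfloor$. If $n<n_0$ or $F/C>2^{n/8}$, then $\ln k/L$ is bounded, and $\mathsf M\le\mathsf M_{\rm ad}\le2\mathsf U(v)$ suffices. ∎

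## V. Conclusion

This paper determines the largest possible improvement over discrepancy-weighted caching. It shows that for large caches, this improvement can require leaving weighted learning altogether. The separations are asymptotic, and the constants are too large to predict gains in current deployments. Requests are arbitrary tile subsets, so restricting them to one contiguous FOV may change the rates. Algorithm 1 is centralized and uses exponentially many tests. Whether an efficient decentralized learner attains its rate when $F/C$ is bounded remains open.

## Appendix A: Proof of Theorem 1

**Upper bound.** Fix $b$ and $\alpha\in\Delta_B$. Let $\hat\phi$ select the $C$ largest scores, let $\phi^*$ be optimal, and put $\xi=s-\mathbb Es$. Then
$$\mathrm{Reg}_b(\hat\phi)\le\frac{\langle\phi^*-\hat\phi,p_b-s\rangle}{C}\le2\sum_i\alpha_iv_{b,i}+\frac{\langle\hat\phi-\phi^*,\xi\rangle}{C}.$$
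Let $\sigma^2=\sum_i\alpha_i^2/m_i$. By Jensen's inequality and Hoeffding's lemma, for $t>0$,
$$\exp\big(t\,\mathbb E\langle\hat\phi,\xi\rangle/C\big)\le\frac1C\sum_f\mathbb Ee^{t\xi_f}\le e^{L+t^2\sigma^2/8}.$$
Hence $\mathbb E\langle\hat\phi,\xi\rangle/C\le\sigma\sqrt{L/2}$. Since $\mathbb E\xi=0$ and regret is at most one, the best $\alpha$ has expected regret at most $2r_b(v)$.

**Local radii.** For the lower bound, fix $w\in\Lambda$ and put $u=v/D$. Let $\rho_b$ be the largest $r\in(0,1]$ with
$$r^2\sum_{i:u_{b,i}<r}m_i\le L.$$
It exists by left continuity. If $\rho_b<r\le1$, weights proportional to $m_i$ on this ball give $r_b(u)\le2r$. Thus $r_b(u)\le2\rho_b$, which also holds if $\rho_b=1$. Inclusion of balls gives $|\rho_b-\rho_i|\le u_{b,i}$.

**Random cells.** Choose a maximal set of centers in the support of $w$ such that distinct centers satisfy $u_{a,a'}>\frac14\min\{\rho_a,\rho_{a'}\}$. Put $t=1/(16D)$ and $s_j=1/4+4tj$. Draw $j$ uniformly from $\{0,\dots,D-1\}$ and order the centers at random. Assign each BS $i$ to the first center $a$ with $u_{a,i}\le(s_j+2t)\rho_a$, if there is one. This gives disjoint cells. Call $b$ *padded* if the ball $\{i:u_{b,i}\le t\rho_b\}$ lies in one cell.

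Fix $b$ in the support of $w$. Let $c_j$ count the centers with $u_{a,b}\le s_j\rho_a$. Maximality gives $c_0\ge1$. The centers counted by $c_D$ satisfy $2\rho_b/3\le\rho_a\le2\rho_b$. They lie within $\rho_b$ of $b$ and are more than $\rho_b/6$ apart, so $c_D\le\kappa$.

If a center $a$ can claim a point of the ball around $b$, then $\rho_b\le\frac32\rho_a+t\rho_b$. Hence $\rho_b\le2\rho_a$, and $a$ is counted by $c_{j+1}$. A center counted by $c_j$ can claim the whole ball. So $b$ is padded whenever the first center counted by $c_{j+1}$ is also counted by $c_j$. By the AM-GM inequality,
$$\Pr[b\text{ is padded}]\ge\frac1D\sum_{j<D}\frac{c_j}{c_{j+1}}\ge\kappa^{-1/D}\ge e^{-L/4}.\tag{4}$$

For a cell $S$, define
$$g_S(i)=\min\Big\{\rho_i/16,\ \min_{i'\notin S}v_{i,i'}\Big\}.$$
This function vanishes outside $S$ and equals $\rho_b/16$ at every padded $b\in S$. Any sum of these functions over distinct cells is 1-Lipschitz for $v$. Within a cell this follows from the definition. For $i,i'$ not in a common cell, both values lie in $[0,v_{i,i'}]$.

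If $S$ has center $a$, then $u_{a,i}\le\rho_a/2$ and $\rho_i\le3\rho_a/2$ on $S$. Therefore
$$\sum_im_ig_S(i)^2\le9L/1024.\tag{5}$$

**The prior.** Put $H=\lfloor e^{L/4}\rfloor$ and $Q=\lfloor e^L/H\rfloor$. We have $e^L/H\ge\max\{2,e^{3L/4}\}$, and $\lfloor z\rfloor\ge\sqrt z$ for $z\ge2$. Thus $H/Q\le e^{-L/8}$.

Draw $H$ independent cell systems. Arrange $CHQ\le F$ tiles in $C$ groups, each with $H$ layers of $Q$ tiles. Layer $l$ of every group uses system $l$. In each layer of each group, every cell $S$ independently selects a uniform tile. At $i\in S$, that tile has request probability $1/2+g_S(i)$. All other probabilities are $1/2$, and tiles are requested independently. Every coordinate of $p$ is 1-Lipschitz, so this is an instance.

Fix the cell systems and $b$. Let $h$ be the largest value $g_S(b)$ among them. Taking one tile per group achieves $\langle\phi,p_b\rangle/C\ge1/2+h$. For a layer in which $b$ belongs to a cell, let $\theta$ be that cell's selected tile. The learner achieves at most
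$$\frac12+\frac hC\sum_{\text{such layers}}\hat\phi_{b,\theta}.$$

By linearity, we may assume the learner is deterministic. Fix one such layer and condition on all selections except $\theta$. Let $P_f$ be the law of the data when $\theta=f$, and let $\bar P$ be the average of these laws. Convexity of $1/x$ and (5) give
$$\sum\frac{P_f^2}{\bar P}\le\max_{f'}\sum\frac{P_f^2}{P_{f'}}\le\prod_i\Big(\frac{1+4g_S(i)^2}{1-4g_S(i)^2}\Big)^{m_i}\le e^{81L/1024}\le e^{L/12}.$$
Apply Cauchy-Schwarz, use $\hat\phi_{b,f}^2\le\hat\phi_{b,f}$, and remove the conditioning by Jensen's inequality:
$$\mathbb E\hat\phi_{b,\theta}\le\Big(\frac{e^{L/12}}Q\,\mathbb E\sum_{f\text{ in the layer}}\hat\phi_{b,f}\Big)^{1/2}.$$
There are at most $CH$ layers, and the cache has mass at most $C$. A second use of Cauchy-Schwarz bounds the sum over layers by
$$C\sqrt{e^{L/12}H/Q}\le Ce^{-L/48}<0.99C.$$
The expected regret is thus at least $h/100$.

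By (4) and $H\ge e^{L/4}/2$, some system pads $b$ with probability at least $1-e^{-1/2}>1/3$. The expected regret under the prior is therefore at least $\rho_b/4800\ge r_b(u)/9600$. The same prior serves every $b$ in the support of $w$. Summing with weights $w_b$ and taking the supremum over $w$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

Let $\mu$ be the uniform measure on BSs, and let $\mathbb E_e$ average over edges $(b,i)$. Write $\nabla g=g(b)-g(i)$. The definition of $V$ gives
$$\mathbb E_\mu(g-Pg)^2\le\frac1{2\gamma}\mathbb E_e(\nabla g)^2.\tag{6}$$
A cache that is optimal for an estimate $\hat p_b$ has regret at most $2\|\hat p_b-p_b\|_\Phi$.

**Signed filter.** Put $G=\exp(-\gamma^{-1}\ln F\,(I-A))$. Then
$$W\bar y-p=(Gp-p)-(I-P)Gp+W(\bar y-p).$$
The matrix $G$ averages over a walk with $\gamma^{-1}\ln F$ steps in expectation. The first term therefore has norm at most $\lambda\gamma^{-1}\ln F$ at each BS.

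We have $\|x\|_\Phi\le\|x\|_2/\sqrt C$ and $\|x\|_2\le C\sqrt F\|x\|_\Phi$. Also, $G$ contracts $V^\perp$ by the factor $1/F$. By (6), the second term has average norm at most $\lambda\sqrt{C/(2\gamma F)}\le\lambda/\gamma$.

Finally, $\sum_{b,i}W_{b,i}^2\le R$. The third term thus has expected average norm at most $\sqrt{FR/(4CBm)}$. This proves (2).

**Algorithm 1.** Write $\partial S=\mathbb E_e|\nabla\mathbf 1_S|$. Since $V$ contains the constants, $S'=\{P\mathbf 1_S>1/2\}$ belongs to $\mathcal S$. By (6),
$$\mu(S\triangle S')\le2\,\partial S/\gamma.\tag{7}$$
Fix a tile $f$ and put $h(b)=\hat p_{b,f}-p_{b,f}\in[-1,1]$. Define
$$\epsilon_f=\max_{\psi\in\Psi}|\mathbb E_\mu\psi h|,\qquad \tau_f=\mathbb E_e(|\nabla h|-2\lambda)_+,\qquad T_f(u)=\mathbb E_\mu(|h|-u)_+.$$
Let $\partial(s)=\partial\{h>s\}+\partial\{h<-s\}$.

For $t\ge\lambda$, put $t_j=2^jt$, so that $t_q\ge1$. Build a test $\psi$ from the sets $A_j^\pm=\{\pm h>t_j\}'$. Let $E_j$ be the union of the two symmetric differences $A_j^\pm\triangle\{\pm h>t_j\}$. Pointwise,
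$$|h|\mathbf 1\{|h|>t\}\le\psi h+4\sum_{j<q}t_j\mathbf 1_{E_j}.$$
Indeed, if $|h|\le t$, then $\psi h\ge-t$, and $\psi=0$ unless the point is in some $E_j$. If $t_j<|h|\le2t_j$, then $|h|-\psi h\le4t_j$, and $\psi=\operatorname{sgn}h$ unless the point is in some $E_{j'}$ with $j'\ge j$. Averaging and using (7) gives
$$\mathbb E_\mu|h|\mathbf 1\{|h|>t\}\le\epsilon_f+\frac8\gamma\sum_{j<q}t_j\,\partial(t_j).$$

Integrate against $dt/t$ over $[u,2u]$, where $u\ge\lambda$. For $x>u$ we have $x\ln(\min\{x,2u\}/u)\ge(x-u)\ln2$. Hence
$$T_f(u)\le\epsilon_f+\frac{12}\gamma\int_u^\infty\partial(s)\,ds.$$
An edge contributes at most $|\nabla h|$ to this integral. It contributes nothing unless $|h|>u$ at an endpoint. The integral is therefore at most $4\lambda\mu(|h|>u)+\tau_f$. With $z_f=\epsilon_f+12\tau_f/\gamma$ and $\omega=48\lambda/\gamma$, we obtain
$$T_f(u)-z_f\le\omega\,\mu(|h|>u).$$
Since $T_f'(u)=-\mu(|h|>u)$ almost everywhere, $(T_f(u)-z_f)e^{u/\omega}$ is nonincreasing for $u\ge\lambda$. Also $T_f(\lambda)-z_f\le\omega$. Thus
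$$T_f(\lambda+\omega L)\le z_f+\omega C/F.\tag{8}$$

If $\|x\|_\Phi\le2\lambda$, fewer than $C$ entries of $x$ exceed $2\lambda$, and their sum is at most $2C\lambda$. The same holds for $-x$. Applying this to the increments of $\hat p-p$ along edges gives $\sum_f\tau_f\le4C\lambda$.

For $u\ge0$ we have $\|x\|_\Phi\le u+C^{-1}\sum_f(|x_f|-u)_+$. By (8),
$$\frac1B\sum_b\|\hat p_b-p_b\|_\Phi\le\lambda+\omega(L+2)+\frac1C\sum_f\epsilon_f.$$

The true $p$ is feasible in Step 3, so $\sum_f\epsilon_f$ is at most twice its objective value. The family $\mathcal S$ has VC dimension at most $R$, so Sauer's lemma [18] gives $|\Psi|\le(B+1)^{2qR}$. Hoeffding's maximal inequality now yields
$$\mathbb E\sum_f\epsilon_f\le2F\sqrt{\frac{\ln(2|\Psi|)}{2Bm}}\le F\sqrt{\frac{6qR\ln(B+1)}{Bm}}.$$
This proves (3). ∎

## Appendix C: Proof of Theorem 3

Throughout, $n$ is sufficiently large in terms of $\zeta$.

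**Upper bounds.** Uniform weights give
$$\mathsf M_+\le2\mathsf U(v)\le2n\lambda+2\sqrt{L/(Bm)}\le4n\lambda.$$
On the cube, $I-A$ has eigenvalues $2j/n$ with multiplicities $\binom nj$. Put $\xi=(1-2\zeta)/4$, and choose $\gamma=\gamma(\zeta)$ so that $R\le B^\xi$. We have $q\le n$, $F/C\le B^\xi$ and $(Bm)^{-1/2}=\lambda B^{-2\xi}$. The last terms of (2) and (3) are therefore at most $\lambda$. Together with $\mathsf M_{\rm ad}\le\mathsf M_\pm\le\mathsf M_+$, this proves all the upper bounds.

**Reduction to one pair of tiles.** Put $K=\min\{B^{\zeta/2},C^{1/3}\}$. Then $n\le K\le B^{1/4}$ and $\lambda K\le1/2$. Call a random function $g$ on the cube *admissible* if $|g|\le\lambda K$ and $\mathbb E|g(b)-g(i)|\le\lambda$ on every edge. Define
$$\Gamma_b(\alpha)=\mathbb E\Big[|g(b)|\,\mathbf 1\Big\{\operatorname{sgn}(g(b))\langle\alpha,g\rangle\le\frac{\|\alpha\|_2}{16\sqrt m}\Big\}\Big].\tag{9}$$

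**Lemma 1.** *Let $g$ be admissible and let $\mathcal A\subseteq\mathbb R^B\setminus\{0\}$. Suppose that $\Gamma_b(\alpha)\ge\Gamma\ge\lambda$ for all $b$ and all $\alpha\in\mathcal A$. Then every learner that follows fixed vectors in $\mathcal A$ has risk at least $\Gamma/256$. If $C\ge B^2$, there is an instance on which, with probability at least $1-B^{-2}$, all caches following vectors in $\mathcal A$ have regret at least $\Gamma/256$ at every BS.*

*Proof:* Draw independent copies $g_1,\dots,g_C$ and form $C$ disjoint pairs of tiles. A request at $i$ contains one tile of each pair, independently across pairs, and no other tile. It contains the first tile of pair $c$ with probability $(1+g_c(i))/2$. One may view a pair as two viewing directions in one video segment. Then
$$\|p_b-p_i\|_\Phi=\frac1{2C}\sum_c|g_c(b)-g_c(i)|.$$
On a given edge, Chernoff's bound shows that this exceeds $\lambda$ with probability at most $e^{-C/(6K)}\le e^{-n^2/6}$. We therefore obtain an instance except with probability $\delta\le n2^ne^{-n^2/6}$.

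Let $Z_c$ be the first score minus the second score in pair $c$. Let $\phi^*$ store the better tile of each pair. Since $\sum_f\phi_f\le C$,
$$C\,\mathrm{Reg}_b(\phi)\ge\sum_f(\phi_f^*-\phi_f)(p_{b,f}-\tfrac12)=\sum_f|\phi_f^*-\phi_f|\,|p_{b,f}-\tfrac12|.$$
If $\phi$ follows $\alpha$ and $g_c(b)Z_c<0$, it stores at least as much of the worse tile as of the better one. Hence
$$\mathrm{Reg}_b(\phi)\ge X_b(\alpha):=\frac1{2C}\sum_c|g_c(b)|\mathbf 1\{g_c(b)Z_c<0\}.$$

Condition on $g_c$. The centered variable $Y=Z_c-\langle\alpha,g_c\rangle$ has standard deviation $\sigma\ge\|\alpha\|_2/(2\sqrt m)$. Its independent summands have kurtosis at most $7/3$, since $|g_c|\le1/2$. Thus $\mathbb EY^4\le3\sigma^4$, and Hölder's inequality gives $\mathbb EY_+=\mathbb E|Y|/2\ge\sigma/4$. On the other hand,
$$\mathbb EY_+\le\sigma/8+\sigma\sqrt{\Pr[Y>\sigma/8]}.$$
So $\Pr[Y>\sigma/8]\ge1/64$, and likewise for $-Y$. It follows that $\mathbb EX_b(\alpha)\ge\Gamma/128$. Discarding the draws that are not instances costs at most $\lambda K\delta=o(\lambda)$. This proves the first claim.

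For the second, $X_b(\alpha)$ averages $C$ independent, identically distributed terms. Each is a weight of at most $\lambda K$, not depending on $\alpha$, times a halfspace indicator. As $\alpha$ varies, these indicators have at most $(C+1)^B$ patterns. Symmetrization, Massart's lemma and McDiarmid's inequality [18] give, with probability at least $1-B^{-3}$,
$$\max_b\sup_\alpha|X_b(\alpha)-\mathbb EX_b(\alpha)|=O\Big(\lambda K\sqrt{B\ln(C+1)/C}\Big).$$
For $C\ge B^2$ this is $o(\lambda)$. Some draw that is an instance has conditional failure probability at most $B^{-3}/(1-\delta)\le B^{-2}$. ∎

**Nonnegative weights and unrestricted learners.** Choose $\eta=\eta(\zeta)\in(0,1/8)$ so that Hamming balls of radius $4\eta n$ have at most $B^\zeta$ points. By Markov's inequality and Cauchy-Schwarz, every $\alpha\in\Delta_B$ satisfies
$$\sum_i\alpha_id_H(b,i)\ge2\eta n\qquad\text{or}\qquad\|\alpha\|_2\ge\tfrac12B^{-\zeta/2}.\tag{10}$$
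Thus $r_b(v/D)\ge2\eta n\lambda/D$. Here $D\le5n/L$, so Theorem 1 gives $\mathsf M\gtrsim\lambda L$.

Now take $g(x)=\lambda n(\mathbf 1\{x_j\ne z\}-\eta)$, with a uniform coordinate $j$ and a uniform bit $z$. This function is admissible. Put $\omega_j=\sum_i\alpha_i\mathbf 1\{i_j\ne b_j\}$. When $z=b_j$, the event in (9) is
$$\lambda n(\eta-\omega_j)\le\|\alpha\|_2/(16\sqrt m).$$
In the first case of (10), at least $\eta n$ coordinates have $\omega_j\ge\eta$. In the second case, the event holds for every $j$. Hence $\Gamma_b(\alpha)\ge\eta^2\lambda n/2$, and Lemma 1 gives $2\mathsf U(v)\ge\mathsf M_+\gtrsim\lambda n$.

**A sampling lemma for signed measures.** Signed weights can cancel the bias in the preceding example. The next lemma shows that spread-out weights can cancel such biases only if some of their marginals have large $\ell_1$ norm. For $\beta:\{0,1\}^d\to\mathbb R$ and $J\subseteq[d]$, write $\beta_J(z)=\sum_{x:x_J=z}\beta(x)$. Let $\mathbb E_j$ and $\Pr_j$ refer to a uniform set $J$ of size $j$.

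**Lemma 2.** *For every $\nu>0$ there is $j_0$ with the following property. Suppose that $d\ge j_0$, $\sum_x\beta(x)=1$, $\|\beta\|_2\le e^{-\nu d}\|\beta\|_1$, and*
$$\mathbb E_j\min\{\|\beta_J\|_1,2^j\}\le(j+1)^4\qquad(1\le j\le d).\tag{11}$$
*Then $\Pr_j[\|\beta_J\|_\infty\le1/2]\ge1/2$ for some $1\le j\le\min\{d,4j_0\}$.*

*Proof:* For $0\le\theta\le1/2$, put $N_\theta(\beta)=\|\beta\|_{1/(1-\theta)}$. Let $r=1/(1-\theta)$. We first claim that for any $\beta'$ on $\{0,1\}^I$ and a uniformly random subset $J\subseteq I$,
$$\big(\mathbb E\,N_\theta(\beta'_J)^r\big)^{1/r}\le e^{|I|\theta^2}N_{\theta/2}(\beta').\tag{12}$$

For $|I|=1$, taking absolute values and scaling reduces the claim to $\beta'=(s,1-s)$. Let $X$ equal $-\ln s$ with probability $s$, and $-\ln(1-s)$ otherwise. Then $\mathbb EX^2\le8/e^2<2$. The $r$-th power of the left side is
$$\tfrac12\big(1+\mathbb Ee^{-(r-1)X}\big)\le\exp\big(-\tfrac12(r-1)\mathbb EX+\tfrac12(r-1)^2\big).$$
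The left side is thus at most $e^{-\theta\mathbb EX/2+\theta^2}$. Jensen's inequality gives $N_{\theta/2}(\beta')\ge e^{-\theta\mathbb EX/2}$, which proves this case.

For general $I$, (12) concerns a tensor power of $(\beta_0,\beta_1)\mapsto(\beta_0,\beta_1,\beta_0+\beta_1)$, with mass $1/2$ on each output coordinate. By Minkowski's inequality, $L^p\to L^r$ norms are submultiplicative under tensor products when $p\le r$ [19]. This proves (12).

Let $J_0=[d]$, and form $J_{l+1}$ by keeping each element of $J_l$ independently with probability $1/2$. Put $d_l=2^{-l}d$ and $\theta_l=d_l^{-1/2}$. Stop at the index $l^*$ with $j_0\le d_{l^*}<2j_0$. Given its size, $J_l$ is uniform. For large $j_0$, consider three conditions.

1. We have $d_l/2\le|J_l|\le2d_l$. By Chebyshev's inequality, this fails with probability at most $4/d_l$.
2. We have $\|\beta_{J_l}\|_1\le d_l^6$. Given the first condition, (11) and $2^{d_l/2}\ge d_l^6$ bound the failure probability by $(2d_l+1)^4/d_l^6\le1/d_l$.
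3. For $l<l^*$, we have $N_{\theta_{l+1}}(\beta_{J_{l+1}})\le d_l\,e^{|J_l|\theta_{l+1}^2}N_{\theta_{l+1}/2}(\beta_{J_l})$. By (12) and Markov's inequality, this fails with probability at most $1/d_l$.

All conditions hold up to $l^*$ with probability at least $1-12/j_0\ge1/2$. Assume that they do. Since $\theta_{l+1}/2=\theta_l/\sqrt2$, Hölder interpolation with $N_0=\|\cdot\|_1$ gives
$$N_{\theta_{l+1}}(\beta_{J_{l+1}})\le e^4d_l^7\,N_{\theta_l}(\beta_{J_l})^{1/\sqrt2}.$$
Interpolation between $N_0$ and $N_{1/2}$ gives $N_{\theta_0}(\beta)\le d^6e^{-2\nu\sqrt d}$. Thus $x_l=-d_l^{-1/2}\ln N_{\theta_l}(\beta_{J_l})$ satisfies
$$x_0\ge2\nu-\frac{6\ln d}{\sqrt d},\qquad x_{l+1}\ge x_l-\frac{4+7\ln d_l}{\sqrt{d_{l+1}}}.$$
The losses sum to $O(\ln j_0/\sqrt{j_0})$, uniformly in $d$. For large $j_0$ we get $x_{l^*}\ge\nu$, and hence $\|\beta_{J_{l^*}}\|_\infty\le e^{-\nu\sqrt{j_0}}\le1/2$. On the same event, $1\le|J_{l^*}|\le4j_0$. Conditioning on this size proves the lemma. ∎

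**Signed weights.** Put $d=\lfloor\frac13\log_2K\rfloor$ and $a=\lambda d$. Draw a uniform map $\tau:[n]\to[d]$. Define $\pi:\{0,1\}^n\to\{0,1\}^d$ by letting $\pi(x)_l$ be the parity of $x$ on $\tau^{-1}(l)$.

Choose $j\in\{0,\dots,d\}$ with probability $\frac12(j+1)^{-3}$. With the remaining probability, set $g=0$. Given $j$, draw uniformly a set $J\subseteq[d]$ of size $j$, a string $z\in\{0,1\}^J$, an integer $t\in\{0,\dots,2j\}$ and a sign $\chi$. Set
$$g(x)=a\big(2^{t-1}+\chi\,2^j\,\mathbf 1\{\pi(x)_J=z\}\big).$$
Then $|g|\le\lambda d4^d\le\lambda K$. Across a given edge, the indicator changes with probability $(j/d)2^{1-j}$. The expected increment is therefore at most $\lambda\sum_{j\ge1}j(j+1)^{-3}<\lambda$. So $g$ is admissible.

Take $j_0$ from Lemma 2 with $\nu=\zeta^2/100$, and put $\epsilon=(4j_0+1)^{-4}/128$. We claim that
$$\Gamma_b(\alpha)\ge\epsilon a\qquad\text{for all }b\text{ and all }\alpha\ne0.\tag{13}$$
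The law of $g$ is translation invariant, so take $b=0$. Suppose that $\Gamma_0(\alpha)<\epsilon a$.

*Step 1: The weights are spread out.* With probability $1/4$, we have $j=0$ and $g\equiv3a/2$. The event in (9) must fail for this function. Hence $\sum_i\alpha_i>0$. After scaling this sum to one,
$$\|\alpha\|_2\le24a\sqrt m\le B^{-\zeta/2}.$$
Define $\beta(x')=\sum_{x:\pi(x)=x'}\alpha_x$. Use the Fourier transform $\hat\alpha(S)=\sum_x\alpha_x(-1)^{\sum_{l\in S}x_l}$. Then
$$\hat\beta(T)=\hat\alpha(\tau^{-1}T),\qquad\|\beta\|_2^2=2^{-d}\sum_T\hat\beta(T)^2.$$
If $|2|T|/d-1|\le\zeta/4$, each value of $\tau^{-1}T$ has probability at most $2^{-n}(1+\zeta/4)^n\le2^{-n}B^{\zeta/2}$. For these $T$, Parseval's identity gives $\mathbb E_\tau\hat\beta(T)^2\le B^{-\zeta/2}$.

The other sets form a fraction at most $2e^{-\zeta^2d/32}$ of all $T$, and they satisfy $|\hat\beta(T)|\le\|\beta\|_1$. Since $\|\beta\|_1\ge1$, with probability at least $3/4$ over $\tau$,
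$$\|\beta\|_2^2\le4B^{-\zeta/2}+2e^{-\zeta^2d/32}\|\beta\|_1^2\le e^{-2\nu d}\|\beta\|_1^2.$$
By Markov's inequality, we can fix such a $\tau$ for which the conditional value of (9) is at most $2\epsilon a$. Conditioned also on $j$, that value is at most $4\epsilon a(j+1)^3$. Note that
$$\langle\alpha,g\rangle=a\big(2^{t-1}+\chi2^j\beta_J(z)\big).$$

*Step 2: The marginals have small $\ell_1$ norm.* Let $j\ge1$ and $z\ne0$. Then $g(0)=a2^{t-1}$, and the event in (9) holds for one sign $\chi$ whenever $2^t\le2^{j+1}|\beta_J(z)|$. For $x\ge0$,
$$\sum_{t=0}^{2j}2^t\mathbf 1\{2^t\le x\}\ge\min\{x,2^{2j+1}\}-1.$$
Summing the contributions of all $t$ and all $z\ne0$ gives
$$\frac a{2(2j+1)}\Big(\mathbb E_j\min\Big\{\sum_{z\ne0}|\beta_J(z)|,\,2^j\Big\}-\frac12\Big)\le4\epsilon a(j+1)^3.$$
Since $\beta_J$ sums to one, $\|\beta_J\|_1\le1+2\sum_{z\ne0}|\beta_J(z)|$. The left side of (11) is therefore at most $2+32\epsilon(j+1)^4\le(j+1)^4$.

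*Step 3: Small marginals must concentrate at the origin.* Take $z=0$, $t=j$ and $\chi=-1$. Then $g(0)=-a2^{j-1}$, and the event in (9) holds whenever $\beta_J(0)\le1/2$. Hence
$$\frac a{4(2j+1)}\Pr_j[\beta_J(0)\le1/2]\le4\epsilon a(j+1)^3.$$
For every $j\le4j_0$, this probability is at most $32\epsilon(j+1)^4\le1/4$. Steps 1 and 2 verify the hypotheses of Lemma 2, which gives a contradiction. This proves (13).

Since $d\asymp\ln\min\{B,C\}$ tends to infinity, Lemma 1 gives $\mathsf M_\pm\gtrsim\lambda\ln\min\{B,C\}$. Combining this with $\mathsf M_\pm\ge\mathsf M\gtrsim\lambda L$ yields $\mathsf M_\pm\gtrsim\lambda\ln\min\{B,F\}$. If $C\ge B^2$, then $d\asymp\ln B$, and the second part of Lemma 1 proves the statement for all weights simultaneously. ∎
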